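# Temporal Inference with Continuous Factored Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite factored set, two variables are independent in every product distribution exactly when their histories are disjoint. We prove a theorem of this kind in continuous time, where a product distribution can change only a drift and a jump intensity. For Poisson noise of finite total intensity, two arbitrary measurable variables are independent under all intensities if and only if they depend on disjoint regions. When Brownian noise is added, a history acquires a second component, a subspace of the Cameron–Martin space. Independence in all distributions is then equivalent to orthogonality of histories for variables generated by events of finite Gaussian perimeter, a class that includes Malliavin differentiable variables. Independence therefore determines the temporal order of these variables. The conditional form of the theorem is false in general. We prove it for pure jump noise and finite partitions that are almost surely continuous in the Hausdorff metric.

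## 1 Introduction

### 1.1 Factored Sets and Continuous Time

Garrabrant (2021) showed how to reason about time without a causal graph or a preferred list of variables. The sample space is a product of factors. The *history* of a variable is the smallest set of factors that determines it, and one variable is *before* another if its history is contained in the other's. His fundamental theorem connects these notions to data: disjointness of histories, conditional or not, is equivalent to independence in all product distributions.

He named continuous time and physics as a major reason to go beyond finite sets. Garrabrant et al. (2024) developed the finite theory further, and Mayer (2024) extended the fundamental theorem to arbitrary families of independent random elements. In these theories one can reweight a single factor at will, and probabilities are linear in the law of that factor.

Continuous time is different. The randomness of a Brownian motion or a Poisson process splits over any partition of the time axis, but there are no smallest factors. Such continuous products were studied by Feldman (1971) and Tsirelson (2014). A change of measure that preserves all of the splittings can only alter a drift and an intensity. The number of jumps in a region, for example, always stays Poisson. There are thus far fewer distributions with which to test independence, and two variables with overlapping histories might pass every test. This would undermine temporal inference.

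The closest results we know concern special functionals under one measure. Üstünel and Zakai (1989) characterized independence of two multiple Wiener integrals, and there are criteria for certain multiple Poisson integrals (see Privault 2016). Our question amounts to asking when the Wick product of two indicator functions equals their ordinary product (cf. Hu and Yan 2009).

### 1.2 Overview

Section 2 defines continuous factored spaces, driven by Gaussian white noise and by Poisson noise of finite total intensity. It also defines history, orthogonality, and time.

Section 3 treats jumps, with no regularity assumption. Its core is a statement about finitely many Poisson counts: two events that are independent for all values of the means cannot both depend on the same count.

Section 4 treats the Gaussian part, for events of finite perimeter. The noise is infinite-dimensional, and the main tool is a division estimate that does not depend on the dimension.

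Section 5 combines these into the fundamental theorem (Theorem 3). It then gives a counterexample to the conditional version, and proves that version for Hausdorff-continuous partitions of pure jump noise (Theorem 4).

Section 6 applies the theorem to temporal inference, and Section 7 describes what remains open.

## 2 Continuous Factorization

### 2.1 Continuous Factored Spaces

**Definition 1 (continuous factored space).** A continuous factored space is a triple $F=(T,m,\lambda)$, where $T$ is a standard Borel space, $m$ is an atomless $\sigma$-finite measure on $T$, and $\lambda$ is an atomless finite measure on $T$. Either measure may be zero. Measurable subsets of $T$ are called regions.

Let $H=L^2(T,m)$. The noise of $F$ is an independent pair $(W,N)$, with law $P$. Here $(W(h))_{h\in H}$ is a centered Gaussian family with covariance $\langle h,h'\rangle$, and $N$ is a Poisson random subset of $T$ with intensity $\lambda$.

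A point of $T$ may be a time or a spacetime location, together with a channel or a jump size. A *variable* is a measurable function of the noise, and only the $\sigma$-field it generates, modulo null sets, will matter. We use the same letter for an event and its indicator.

**Definition 2 (distribution on $F$).** Let $\Theta$ be the open set of $(h,g)\in H\times L^\infty(\lambda)$ with $\operatorname{ess\,inf} g>-1$. A distribution on $F$ is a measure $P_{h,g}$, with $(h,g)\in\Theta$, whose density with respect to $P$ is
$$\mathcal E(h,g)=\exp\Big(W(h)-\tfrac12\, h\cdot h-\int g\,d\lambda\Big)\prod_{t\in N}(1+g(t)).$$

Under $P_{h,g}$, the white noise has drift $h$ and the jumps have intensity $(1+g)\lambda$. Apart from the bounds on $g$, these are all the equivalent measures under which disjoint regions remain independent (cf. Araki and Woods 1966). We will not need this fact.

### 2.2 Characteristic Functions

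Garrabrant's characteristic polynomials are replaced by entire functions. Let $J=L^2(\lambda)$ and $K=H\oplus J$. Write $z\cdot z'$ for the bilinear extension of the inner product to the complexification $K_{\mathbb C}$. The formula for $\mathcal E(z)$ makes sense for all $z\in K_{\mathbb C}$.

**Definition 3.** The characteristic function of $G\in L^2(P)$ is $Q_G(z)=\mathbb E[G\,\mathcal E(z)]$.

For an entire function $u$ on $K_{\mathbb C}$, let $u_k$ be its homogeneous part of degree $k$. In finite dimensions, let $\|u\|$ be the $L^2$ norm of $u$ for the standard complex Gaussian measure. In general, let $\|u\|$ be the supremum of these norms over finite-dimensional subspaces. Then $\|u\|^2=\sum_k\|u_k\|^2$.

We use the following standard facts about the chaos expansion (Janson 1997; Last and Penrose 2017, Chapter 18).

- The map $G\mapsto Q_G$ is an isometry onto the space of entire functions of finite norm.
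- Let $L\subseteq H$ be a closed subspace and $C$ a region. Conditioning on $W|_L$ and $N\cap C$ corresponds to composing $Q_G$ with the orthogonal projection onto $L\oplus L^2(C)$.
- For a closed subspace $L\subseteq K$, the function $Q_G$ is an orthogonal sum of parts homogeneous in the $L$-variables. Write $w_L(G,k)$ for the squared norm of the part of degree $k$. Then
$$\sum_k k\,w_J(G,k)=\int \mathbb E\,|G(W,N\cup\{t\})-G(W,N)|^2\,d\lambda(t).$$

Put $\operatorname{tail}_L(G,r)=\sum_{k\ge r^2}w_L(G,k)$. For every event $A$, the last identity gives
$$\operatorname{tail}_J(A,r)\le \lambda(T)/r^2. \tag{1}$$

**Proposition 1.** For events $A$ and $B$, the following are equivalent.

1. They are independent in every distribution on $F$.
2. They are independent for all parameters in some nonempty open subset of $\Theta$.
3. $Q_{A\cap B}=Q_AQ_B$.

*Proof.* On $\Theta$ we have $Q_A(h,g)=P_{h,g}(A)$, so 3 implies 1, which implies 2. Assume 2, and take a finite-dimensional subspace of $H\times L^\infty$ that meets the open set. By the identity theorem, $Q_{A\cap B}-Q_AQ_B$ vanishes on its complexification. The union of these complexifications is dense in $K_{\mathbb C}$. ∎

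### 2.3 History, Orthogonality, and Time

**Definition 4 (history).** A pair $(L,C)$, consisting of a closed subspace of $H$ and a region modulo $\lambda$-null sets, generates a variable $X$ if $X$ is almost surely a function of $W|_L$ and $N\cap C$. The history $(H_X,C_X)$ of $X$ is the smallest pair that generates $X$.

**Proposition 2.** The history is well-defined.

*Proof.* Let $I$ be the closed subspace of those $z\in K$ with $\partial_zQ_A\equiv0$ for all $A\in\sigma(X)$. Then $(L,C)$ generates $X$ if and only if $H\ominus L\subseteq I$ and $L^2(T\setminus C)\subseteq I$. The smallest such $L$ is $H\ominus(I\cap H)$. The regions $D$ with $L^2(D)\subseteq I$ are closed under countable unions, so there is a largest one modulo null sets. ∎

If a family of events generates $\sigma(X)$, then $H_X$ is the closed span of their subspaces and $C_X$ is the essential union of their regions.

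The *pivotal region* of an event $A$ is
$$D_A=\{t: P\big(A(W,N\cup\{t\})\ne A(W,N)\big)>0\}.$$
By Fubini's theorem, deleting the points of $N$ outside $D_A$ one at a time almost surely leaves $A$ unchanged. Hence $C_A\subseteq D_A$.

**Definition 5 (orthogonality and time).** We write $X\perp^F Y$ if $H_X\perp H_Y$ and $\lambda(C_X\cap C_Y)=0$. We say that $X$ is before $Y$, written $X\le^F Y$, if $H_X\subseteq H_Y$ and $C_X\subseteq C_Y$. We write $X<^FY$ if, in addition, the histories differ.

Subspaces cannot be replaced by regions here. If $h\perp h'$, then $W(h)$ and $W(h')$ are independent under every drift, even when both functions have full support. The order still has its usual meaning: if $X\le^FY$, then the noise in any region that determines $Y$ also determines $X$.

### 2.4 Regular Variables

Let $O_\tau$ be the Ornstein–Uhlenbeck semigroup acting on $W$:
$$O_\tau G=\mathbb E\big[G(e^{-\tau}W+\sqrt{1-e^{-2\tau}}\,W',N)\mid W,N\big],$$
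where $W'$ is an independent copy of $W$. Let $\nabla$ be the Malliavin gradient in $W$, and let $\pi_L$ be the orthogonal projection onto $L$.

**Definition 6 (perimeter).** For an event $A$ and a closed subspace $L\subseteq H$, let
$$\operatorname{Per}_L(A)=\sup_{\tau>0}\ \mathbb E\,\big|\pi_L\, e^{\tau}\nabla O_\tau A\big|.$$
We say that $A$ has finite perimeter if $\operatorname{Per}_H(A)<\infty$. A variable is *regular* if its $\sigma$-field is generated by events of finite perimeter.

Since $e^{\tau+\tau'}\nabla O_{\tau+\tau'}A=O_{\tau'}(e^\tau\nabla O_\tau A)$, the supremum is an increasing limit as $\tau\downarrow0$.

The number $\operatorname{Per}_H(A)$ is the usual Gaussian perimeter, averaged over the jumps (Fukushima and Hino 2001; Ambrosio et al. 2010). If $X$ is real and Malliavin differentiable in $W$ with $\mathbb E|\nabla X|<\infty$, the coarea formula gives $\int\operatorname{Per}_H(X>c)\,dc=\mathbb E|\nabla X|$. So $X$ is regular, and so is any family of such variables. When $m=0$, every variable is regular.

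## 3 Jumps

We first study a single Poisson count. For a bounded sequence $a$ on $\mathbb N=\{0,1,\dots\}$, let
$$f_a(z)=\sum_{n}a(n)\frac{z^n}{n!}.$$

### 3.1 Spectra of Bit Sequences

The *spectrum* of a bounded sequence $a$ on $\mathbb Z$ is the support of the distribution $\hat a=\sum_n a(n)e^{in\theta}$ on the circle. The second part of the next lemma is a uniform version of a theorem of Szegő (1922); see also Helson (1983).

**Lemma 1.**

1. If $a\in\{0,1\}^{\mathbb Z}$ has spectrum in $(-\pi/2,\pi/2)$, then $a$ is constant.
2. For every nonempty open arc $I$ there is a $q\ge1$ such that every $a\in\{0,1\}^{\mathbb Z}$ whose spectrum misses $I$ has period $q$.

*Proof.* For part 1, regard $\hat a$ as a compactly supported distribution on $\mathbb R$. Its inverse Fourier transform $\alpha$ is continuous and satisfies $\alpha(n)=a(n)$. The function $\alpha^2-\alpha$ is the transform of a distribution supported in $(-\pi,\pi)$, and it vanishes on $\mathbb Z$. That distribution is therefore zero. So $\alpha$ takes only the values $0$ and $1$, and is constant.

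For part 2, choose a smooth function $\kappa$ that equals $1$ near the complement of $I$ and is supported in a proper closed arc. Runge's theorem, applied to $1/z$, gives a polynomial $p$ with $p(0)=1$ and $|p|\le1/2$ on that arc. Then $\kappa p^j\to0$ in $C^2$. Fix $j$ such that the Fourier coefficients of $\kappa p^j$ have absolute sum less than $1/2$, and write $p^j=1+\sum_{i=1}^dc_iz^i$.

If the spectrum of $a$ misses $I$, then $p^j\hat a=\kappa p^j\hat a$. Hence
$$\Big|a(n)+\sum_{i=1}^dc_i\,a(n-i)\Big|<\tfrac12\qquad\text{for all }n.$$
So each block of $d$ terms determines the next term. Among any $2^d+1$ consecutive blocks two are equal, and this happens arbitrarily far to the left. Thus $q=(2^d)!$ works. ∎

We relate spectra to growth through limits of shifted sequences. For related uses of these ideas, see Breuer and Simon (2011) and Borichev, Nishry, and Sodin (2017).

**Lemma 2.** Let $a\in\{0,1\}^{\mathbb N}$, and let $n_j\to\infty$ be integers such that $a(n_j+\cdot)$ converges pointwise to $a^*\in\{0,1\}^{\mathbb Z}$. Suppose that for some $\varepsilon>0$ and some open arc $I$,
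$$|f_a(n_je^{i\theta})|\le e^{(1-\varepsilon)n_j}\qquad(\theta\in I,\ j\text{ large}).$$
Then the spectrum of $a^*$ misses $I$.

*Proof.* The function $n_j!\,n_j^{-n_j}e^{-in_j\theta}f_a(n_je^{i\theta})$ has $k$th Fourier coefficient
$$a(n_j+k)\,\frac{n_j^k\,n_j!}{(n_j+k)!}\qquad(k\ge-n_j).$$
These coefficients lie in $[0,1]$ and tend to $a^*(k)$, so the functions converge as distributions to $\widehat{a^*}$. By Stirling's formula they tend to zero uniformly on $I$. ∎

### 3.2 Growth

The function $e^z$ is exponentially small in the left half-plane. No nonconstant bit sequence can imitate this, even along a sparse sequence of scales.

**Lemma 3.** Let $b\in\{0,1\}^{\mathbb N}$. Suppose that there are an open disc $D$, an $\varepsilon>0$, and real numbers $R_j\to\infty$ such that $|f_b(R_jz)|\le e^{-\varepsilon R_j}$ on $D$. Then $b$ is constant.

*Proof.* After shrinking and rescaling, we may assume that $D$ has center $z_0$ with $|z_0|=1$ and radius $4\delta<1$. Let $I=\{\theta:|e^{i\theta}-z_0|<\delta\}$, take $q$ from Lemma 1, and put $d(n)=b(n+q)-b(n)$.

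For large $j$, we have $d(n)=0$ whenever $|n/R_j-1|\le\delta$. Otherwise, choose offending integers $n_j$ and pass to a limit $b^*$ of $b(n_j+\cdot)$. Since $n_je^{i\theta}\in R_jD$ for $\theta\in I$, Lemmas 1 and 2 show that $b^*$ has period $q$. But $b^*(q)\ne b^*(0)$.

Next we show that $d\equiv0$. Since $f_d=f_b^{(q)}-f_b$, Cauchy's estimates give $f_d(R_jz)\to0$ on the disc $D'$ with center $z_0$ and radius $\delta/2$. Suppose $d\not\equiv0$, and write $R=R_j$. Let $\alpha$ be the last index below $R$ at which $d$ is nonzero, and let $\beta$ be the first such index above $R$. Then $\alpha<(1-\delta)R$ and $\beta>(1+\delta)R$. We can write
$$f_d(Rz)=\frac{(Rz)^\alpha}{\alpha!}\Big(U_j(z)+c_jz^{\beta-\alpha}V_j(z)\Big),$$
where $c_j>0$ and
$$U_j(z)=\sum_{i=0}^{\alpha}\frac{d(\alpha-i)\,\alpha!}{(\alpha-i)!\,R^i}\,z^{-i},\qquad V_j(z)=\sum_{i\ge0}\frac{d(\beta+i)\,\beta!\,R^i}{(\beta+i)!}\,z^i.$$
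If $\beta$ does not exist, the second term is absent.

Both series have constant term $\pm1$. Their $i$th coefficients are bounded by $(1-\delta)^i$ and $(1+\delta)^{-i}$, respectively. Along a subsequence they therefore converge on the annulus $1-\delta<|z|<1+\delta$ to holomorphic functions $U$ and $V$, neither identically zero.

On $D'$ we have $|Rz|\ge\alpha$, so the prefactor has modulus at least $1$. Thus $c_jz^{\beta-\alpha}V_j(z)\to-U(z)$ on $D'$. If the second term is absent, this is already a contradiction. Otherwise, choose two points of $D'$ with different moduli at which $UV\ne0$. At both points $c_j|z|^{\beta-\alpha}$ has a finite positive limit, which is impossible because $\beta-\alpha\to\infty$.

So $b$ has period $q$, and $f_b(z)=\sum_{\chi^q=1}c_\chi e^{\chi z}$. Choose $z\in D$ at which the numbers $\operatorname{Re}(\chi z)$ are distinct. The hypothesis forces $\operatorname{Re}(\chi z)<0$ whenever $c_\chi\ne0$.

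If $b$ were not constant, its mean $c_1$ would be nonzero. By Lemma 1, we would also have $c_\chi\ne0$ and $c_{\bar\chi}\ne0$ for some $\chi$ with $\operatorname{Re}\chi\le0$. This is impossible, since $0$ is a convex combination of $1$, $\chi$, and $\bar\chi$. ∎

We will use the compactness theorem for subharmonic functions (Hörmander 1990, Theorem 4.1.9). Suppose that subharmonic functions $\varphi_j$ on $\mathbb C$ are locally uniformly bounded above and do not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $\varphi$, and along it
$$\limsup_j\ \sup_\Gamma\varphi_j\le\sup_\Gamma\varphi\qquad\text{for every compact }\Gamma. \tag{2}$$

**Proposition 3.** Let $a,b\in\{0,1\}^{\mathbb N}$, and suppose that
$$\log|f_a(z)f_b(z)|\le|z|+\operatorname{Re}z+o(|z|)\qquad(z\to\infty).$$
Then $a$ is eventually constant or $b$ is constant.

*Proof.* Suppose neither holds. Choose integers $R_j\to\infty$ such that $a(R_j)\ne a(R_j+1)$ and $a(R_j+\cdot)$ converges. Its limit $a^*$ is not constant.

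Put $\varphi_j(z)=R_j^{-1}\log|f_a(R_jz)|$ and $\psi_j(z)=R_j^{-1}\log|f_b(R_jz)|$. Both are at most $|z|$. Their means on the unit circle are bounded below, because circular means of $\log|f_a|$ and $\log|f_b|$ increase with the radius. Pass to subharmonic limits $\varphi$ and $\psi$. The inequalities
$$\varphi\le|z|,\qquad\varphi+\psi\le|z|+\operatorname{Re}z$$
hold almost everywhere, and hence everywhere by the sub-mean inequality.

If $\psi$ were negative at some point, upper semicontinuity and (2) would give the hypothesis of Lemma 3. So $\psi\ge0$, and
$$\varphi(z)\le|z|+\min(0,\operatorname{Re}z).$$
On a circle of small radius $r$ about $\pm i$, the right side has mean $1-r/\pi+O(r^2)$. Thus $\varphi(\pm i)<1$, and $\varphi<1$ on the closed left half of the unit circle.

By upper semicontinuity and (2), there is an $\varepsilon>0$ such that $\varphi_j\le1-\varepsilon$ on a slightly larger arc for large $j$. Lemma 2 puts the spectrum of $a^*$ inside $(-\pi/2,\pi/2)$, contradicting Lemma 1. ∎

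### 3.3 Finitely Many Counts

Say that coordinate $i$ *affects* a set $A\subseteq\mathbb N^k$ if $A(n)\ne A(n+e_i)$ for some $n$.

**Theorem 1.** Let $A,B\subseteq\mathbb N^k$. Suppose that $A$ and $B$ are independent whenever the coordinates are independent Poisson variables with positive means. Then no coordinate affects both $A$ and $B$.

*Proof.* Put $f_A(z)=\sum_{n\in A}z^n/n!$, in multi-index notation. The hypothesis is equivalent to
$$f_Af_B=e^{z_1+\dots+z_k}f_{A\cap B}. \tag{3}$$
Suppose that the first coordinate affects both sets. For $p\in\mathbb N^{k-1}$, call $A_p=A(\cdot,p)$ a *row* of $A$. Both $A$ and $B$ have a nonconstant row.

We isolate rows by the argument of Gauss's lemma. Fix a sequence $\zeta_j\to\infty$ in $\mathbb C$ and a nonprincipal ultrafilter. For an entire function $f$ of exponential type, put
$$[f]=\lim_j|f(\zeta_j)|^{1/|\zeta_j|},$$
taking the limit along the ultrafilter. Then $[fg]=[f][g]$ and $[f+g]\le\max([f],[g])$, with equality if $[f]\ne[g]$. Nonzero constants have value $1$.

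For a formal series $u=\sum_pu_p(z_1)(z_2,\dots,z_k)^p$ with bounded $[u_p]$, put $[u]=\sup_p[u_p]$. We claim that $[uv]=[u][v]$. Only the inequality $\ge$ needs proof, and we may assume that $[u],[v]>0$.

Fix $0<\rho<1$. Let $p_0$ be the lexicographically first maximizer of $[u_p]\rho^{|p|}$, and define $p_1$ likewise for $v$. In the coefficient $(uv)_{p_0+p_1}$, the term $u_{p_0}v_{p_1}$ has strictly greater value than every other term. Hence, for all $p$ and $p'$,
$$[uv]\ge[u_{p_0}][v_{p_1}]\ge[u_p][v_{p'}]\rho^{|p|+|p'|}.$$
Letting $\rho\uparrow1$ proves the claim.

Applying the claim to (3), we find that any rows $a$ of $A$ and $b$ of $B$ satisfy
$$[f_a][f_b]\le[e^{z}]\,\sup_p\,[f_{(A\cap B)_p}]. \tag{4}$$
The supremum is at most $e$. Since $(\zeta_j)$ was arbitrary, the pair $a,b$ satisfies the hypothesis of Proposition 3. Taking $b$ nonconstant shows that every row of $A$ is eventually constant. The same holds for $B$ by symmetry, and therefore for $A\cap B$.

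An eventually constant row has generating function $ce^z$ plus a polynomial, and the polynomial is nonzero exactly when the row is nonconstant. Now take $\zeta_j=-j$, with $a$ and $b$ both nonconstant. The left side of (4) is $1$, while the right side is at most $e^{-1}$. ∎

### 3.4 Point Processes

**Theorem 2.** Let $m=0$. If events $A$ and $B$ are independent in every distribution on $F$, then $\lambda(D_A\cap D_B)=0$.

*Proof.* Under intensity $\mu$, the probability of $A$ is
$$e^{-\mu(T)}\sum_n\frac1{n!}\int A(\{t_1,\dots,t_n\})\,d\mu^n.$$
Multiply the independence identity by $e^{2\mu(T)}$, compare the terms of degree $n$ in $\mu$, and polarize. This shows that for every $n$ and $\lambda^n$-almost every $\omega=\{t_1,\dots,t_n\}$,
$$\sum_{S\subseteq\omega}A(S)B(\omega\setminus S)=\sum_{S\subseteq\omega}A(S)B(S). \tag{5}$$

Suppose that $\lambda(D_A\cap D_B)>0$. Then for some $r,r'\ge0$, the set $\Gamma$ of $(t,s,s')\in T\times T^r\times T^{r'}$ satisfying
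$$A(s\cup\{t\})\ne A(s),\qquad B(s'\cup\{t\})\ne B(s')$$
has positive measure. Let $k=1+r+r'$, and let $\gamma>0$ be the probability of $\Gamma$ when its coordinates are sampled from $\lambda/\lambda(T)$.

Sample $k$ groups of $M$ points independently from that law. By $k$ applications of Jensen's inequality, the probability that every transversal of the groups lies in $\Gamma$ is at least $\gamma^{M^k}$. (This is the box argument of Erdős 1964.) We can therefore fix distinct points for which every transversal lies in $\Gamma$ and every subset satisfies (5).

Color each subset $S$ of these points by $(A(S),B(S))$. Given $\ell$, take $M$ large and apply the product Ramsey theorem (Graham, Rothschild, and Spencer 1990) once for each vector in $\{0,\dots,\ell\}^k$. We can then keep $\ell$ points from each group so that the color of a subset depends only on how many points it takes from each group.

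This defines $A^\ell,B^\ell\subseteq\{0,\dots,\ell\}^k$. For $n$ in this box, (5) becomes
$$\sum_{p\le n}\binom np A^\ell(p)B^\ell(n-p)=\sum_{p\le n}\binom npA^\ell(p)B^\ell(p).$$
The first coordinate affects both sets, at vectors in $\{0,1\}^k$ that do not depend on $\ell$. A subsequential pointwise limit as $\ell\to\infty$ gives two subsets of $\mathbb N^k$ that satisfy (3) and are both affected by the first coordinate. This contradicts Theorem 1. ∎

## 4 Brownian Directions

We return to general $F$. The boundary of an event $A$ produces oscillations of every large frequency along its normals. Dividing $Q_{A\cap B}$ by $Q_A$ at those frequencies will show that an independent event $B$ is constant along the normals.

### 4.1 Dividing Characteristic Functions

Homogeneous polynomials $p$ and $q$, in any number of variables, satisfy
$$\|p\|\,\|q\|\le\|pq\|\le2^{(\deg p+\deg q)/2}\,\|p\|\,\|q\|. \tag{6}$$
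The first inequality is Bombieri's (Beauzamy et al. 1990). The second holds because symmetrizing a tensor does not increase its norm.

**Lemma 4.** Let $u$ and $v$ be entire functions on $K_{\mathbb C}$ with $\|u\|\le1$ and $\|uv\|\le1$. If $u_k\ne0$, then for every $l$,
$$\|v_l\|\le\big(7\cdot12^{k+l}/\|u_k\|\big)^9.$$

*Proof.* It suffices to work in finite dimensions and to assume $v_l\ne0$. Put $w=uv$, $p=u_kv_l$, $n=k+l$, and
$$M(\zeta)=\sum_j2^{-j}\big(|u_j(\zeta)|+|w_j(\zeta)|\big).$$

Fix $\zeta$ with $p(\zeta)\neq0$, and let $U(s)=u(s\zeta/2)$ and $V(s)=v(s\zeta/2)$. On the closed unit disc, $|U|$ and $|UV|$ are at most $M=M(\zeta)$. By Cauchy's estimate, some $s_0$ with $|s_0|=1/2$ satisfies $|U(s_0)|\ge4^{-k}|u_k(\zeta)|$.

Let $\eta\ge0$ be the harmonic extension of $\log(M/|U|)$ from the unit circle. By subharmonicity, $\log|V|\le\eta$ and $\eta(s_0)\le\log(M/|U(s_0)|)$. Harnack's inequality gives $\eta\le9\eta(s_0)$ on $|s|=1/2$. Cauchy's estimate for $V$ now gives $4^{-l}|v_l(\zeta)|\le(4^kM/|u_k(\zeta)|)^9$. Thus, at every $\zeta$,
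$$|p|\le4^nM\,|v_l|^{8/9}. \tag{7}$$

Let $\nu$ be the probability measure with density $|p|^2/\|p\|^2$ relative to the complex Gaussian measure. By (6), a homogeneous $q$ of degree $j$ satisfies $\|q\|_{L^2(\nu)}\le2^{(n+j)/2}\|q\|$. Hence
$$\|M\|_{L^2(\nu)}\le7\cdot2^{n/2},\qquad\|v_l\|_{L^2(\nu)}\le2^n\|v_l\|.$$
Hölder's inequality gives $\int|p|\,d\nu\ge\|p\|$. Integrating (7) against $\nu$ and using (6), we obtain
$$\|u_k\|\,\|v_l\|\le\|p\|\le7\cdot12^n\,\|v_l\|^{8/9}.\qquad∎$$

We also need a bound for translations:
$$\|u(a+\cdot/\sqrt2)\|\le e^{|a|^2}\|u\|. \tag{8}$$
To see this, note that $(\zeta,\zeta')\mapsto u((\zeta+\zeta')/\sqrt2)$ has the same norm as $u$. Evaluation at $\zeta'=\sqrt2\,a$ has operator norm $e^{|a|^2}$.

### 4.2 Normals

Let $L\subseteq H$ be a closed subspace. Obtain $W^\theta$ from $W$ by replacing $W|_L$ with $(\cos\theta\,W+\sin\theta\,W')|_L$. For an event $A$, Mehler's formula gives
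$$d_L(A,\theta):=\mathbb E|A(W^\theta,N)-A(W,N)|=2\sum_k(1-\cos^k\theta)\,w_L(A,k). \tag{9}$$

For a finite-dimensional $E\subseteq H$, regard $x=W|_E$ as a point of $E$ with standard Gaussian density $\gamma$. Let $\mathcal H$ be the $L^2$ space of the remaining noise, and put
$$f^E(x)=A(x,\cdot)\sqrt{\gamma(x)}\in\mathcal H.$$

The next lemma collects standard properties of perimeter in the form we need. Part 2 uses the rotation argument of Pisier (1986).

**Lemma 5.** Let $A$ have finite perimeter.

1. There is a finite measure $\sigma_A$ on the unit sphere of $H$ with $\operatorname{Per}_L(A)=\int|\pi_L\nu|\,d\sigma_A(\nu)$ for all $L$. The closed span of its support contains $H_A$.
2. $\operatorname{tail}_L(A,r)\le2\operatorname{Per}_L(A)/r$.
3. For $h\in E$, we have $s^{-1}\|f^E(\cdot+sh)-f^E\|^2\to\int|h\cdot\nu|\,d\sigma_A(\nu)$ as $s\downarrow0$.

*Proof.* For part 1, let $G_\tau=e^\tau\nabla O_\tau A$, and let $\sigma_\tau$ be the image of $|G_\tau|\,dP$ under $G_\tau/|G_\tau|$. Choose increasing finite-dimensional subspaces $E_n$ with dense union. Interchanging suprema gives $\operatorname{Per}_{E_n}\uparrow\operatorname{Per}_H$, and Minkowski's inequality gives
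$$\operatorname{Per}_{E_n}^2+\operatorname{Per}_{H\ominus E_n}^2\le\operatorname{Per}_H^2.$$
Hence $\sup_\tau\int|\pi_{H\ominus E_n}\nu|\,d\sigma_\tau\to0$, and the measures $\sigma_\tau$ are tight. Let $\sigma_A$ be a weak limit point as $\tau\downarrow0$. If $h$ is orthogonal to its support, then $\partial_hO_\tau A=0$ for all $\tau$, so $h\perp H_A$.

For part 2, differentiate $(O_\tau A)(W^\theta,N)$ in $\theta$. The derivative of $W^\theta$ is a white noise on $L$, independent of $W^\theta$. So the derivative of $(O_\tau A)(W^\theta,N)$ has mean absolute value at most $\operatorname{Per}_L(A)$. Integrating and letting $\tau\downarrow0$ gives $d_L(A,\theta)\le\theta\operatorname{Per}_L(A)$. Now use (9) with $\cos\theta=e^{-1/r^2}$, for which $\theta\le\sqrt2/r$.

For part 3, we may take $|h|=1$. Put $\Delta(s)=\mathbb E|A(x+sh,\cdot)-A(x,\cdot)|$. Since $A$ is an indicator,
$$\|f^E(\cdot+sh)-f^E\|=\sqrt{\Delta(s)}+O(s).$$
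It therefore suffices to show that $\Delta(s)/s\to\operatorname{Per}_{\mathbb Rh}(A)$.

The set $|x\cdot h|>s^{-1/2}$ has probability $o(s)$. Off this set, $\gamma(x)\le(1+o(1))\gamma(x+s'h)$ uniformly for $0\le s'\le s$. Integrating $\partial_hO_\tau A$ along segments and letting $\tau\downarrow0$ gives $\Delta(s)\le s\operatorname{Per}_{\mathbb Rh}(A)+o(s)$.

Conversely,
$$(O_\tau A)(\cdot+sh)-O_\tau A=O_\tau\big(A(\cdot+e^{-\tau}sh)-A\big).$$
Hence $e^\tau\,\mathbb E|\partial_hO_\tau A|\le\liminf_{s\downarrow0}\Delta(s)/s$ for every $\tau$. ∎

We call the points of the support of $\sigma_A$ the *normals* of $A$.

**Lemma 6.** Let $A$ have finite perimeter, let $\xi$ be a normal, and let $0<\delta<1/2$. There is a constant $c$ with the following property. For every sufficiently large $t$, there are $z\in H_{\mathbb C}$ and an integer $k$ with
$$|z+it\xi|\le2\delta t,\qquad k\le2\delta^2t^2,$$
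such that $\Phi=A\,e^{W(z)-|\operatorname{Re}z|^2}$ satisfies $\|(Q_\Phi)_k\|\ge t^{-c}$.

*Proof.* Consider the measure $\sigma_A(d\nu)\,dr/(2\pi r^2)$, with $r\in\mathbb R$. Let $c_0>0$ be its mass on $\{|r\nu-\xi|<\delta\}$. Choose a finite-dimensional $E\ni\xi$ with $2\operatorname{Per}_{H\ominus E}(A)/\delta<c_0/4$. Let $\hat f$ be the unitary Fourier transform of $f=f^E$.

Let $\mu_t$ be the image of $t\,\|\hat f(\eta)\|^2d\eta$ under $\eta\mapsto\eta/t$. Let $\mu$ be the image in $E\setminus\{0\}$ of $\sigma_A(d\nu)\,dr/(2\pi r^2)$ under $(\nu,r)\mapsto r\pi_E\nu$. Both are symmetric Lévy measures. By Plancherel's theorem and Lemma 5,
$$\int(2-2\cos h\cdot\eta)\,d\mu_t\ \longrightarrow\ \int|h\cdot\nu|\,d\sigma_A=\int(2-2\cos h\cdot\eta)\,d\mu$$
for every $h\in E$. Convergence of infinitely divisible laws implies vague convergence of their Lévy measures away from zero (Sato 1999, Theorem 8.7). Since $|r\pi_E\nu-\xi|\le|r\nu-\xi|$, it follows that for large $t$,
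$$\int_{|\eta-t\xi|<\delta t}\|\hat f(\eta)\|^2\,d\eta\ge\frac{3c_0}{4t}.$$

Let $\Pi$ be the projection of $\mathcal H$ onto degrees less than $\delta^2t^2$ in both $H\ominus E$ and $J$. By (1) and Lemma 5, $\|(1-\Pi)f\|^2\le c_0/(2t)$ for large $t$. The ball of integration has volume polynomial in $t$. So some $\eta$ in it satisfies $\|\Pi\hat f(\eta)\|\ge t^{-c_1}$, with $c_1$ independent of $t$.

The function $e^{|x|^2/4}$ is a constant multiple of $\int_Ee^{y\cdot x-|y|^2}dy$. Hence $\hat f(\eta)$ is a constant multiple of $\int_ES_y\,dy$, where
$$S_y=\int_EA(x,\cdot)\,e^{(y-i\eta)\cdot x-|y|^2}\gamma(x)\,dx,\qquad\|S_y\|\le e^{-|y|^2/2}.$$
The contribution of $|y|>\delta t$ is smaller than every power of $t$. So some $y$ with $|y|\le\delta t$ has $\|\Pi S_y\|\ge t^{-c_2}$.

Take $z=y-i\eta$. Then $\Pi S_y$ is the orthogonal projection of $\Phi$ onto a space of functions of total degree at most $2\delta^2t^2$. One of these polynomially many degrees has the required norm. ∎

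### 4.3 Orthogonality of Subspaces

**Proposition 4.** If $A$ and $B$ have finite perimeter and $Q_{A\cap B}=Q_AQ_B$, then $H_A\perp H_B$.

*Proof.* By Lemma 5, it suffices to show that each normal $\xi$ of $A$ is orthogonal to $H_B$.

*Step 1: growth on the imaginary axis.* Take $z$, $k$, and $\Phi$ from Lemma 6. Both $\Phi$ and $\Phi B$ have $L^2$ norm at most $1$. For bounded $G$ we have
$$Q_{Ge^{W(z)}}(\zeta)=e^{z\cdot\zeta+z\cdot z/2}\,Q_G(z+\zeta).$$
The hypothesis therefore gives $Q_{\Phi B}=Q_\Phi v$, where $v=Q_B(z+\cdot)$.

Let $R=2\cdot12^9$. Summing Lemma 4 over $l$ gives
$$\|v(\cdot/R)\|\le2\,(7\cdot12^kt^c)^9.$$
Apply (8) to $v(\cdot/R)$ with $a=R(-it\xi-z)$, and put $\rho=1/(\sqrt2R)$. For large $t$ we get
$$\|Q_B(-it\xi+\rho\,\cdot)\|\le e^{C\delta^2t^2}, \tag{10}$$
where $C$ and $\rho$ are absolute constants. Since $B$ is real, the same bound holds at $+it\xi$.

For $\zeta\in K_{\mathbb C}$ orthogonal to $\xi$, expand
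$$Q_B(s\xi+\zeta)=\sum_{j,l}\frac{s^j}{\sqrt{j!}}\,B_{j,l}(\zeta),\qquad V_l(s)=\sum_j\frac{s^j}{\sqrt{j!}}\,B_{j,l},$$
where $B_{j,l}$ is homogeneous of degree $l$.

The function $Q_B(s\xi+\cdot)$ is the characteristic function of the variable obtained from $B\,\mathcal E(s\xi)$ by averaging over $W(\xi)$. That variable is bounded by $e^{(\operatorname{Im}s)^2/2}$. So
$$\|V_l(x+iy)\|\le e^{y^2/2}. \tag{11}$$
In (10), $\delta$ was arbitrary. Using (11) for bounded $y$, we find that for every $\beta\in(0,1)$ there is an $M_\beta\ge1$ with
$$\|V_l(iy)\|\le M_\beta\,\rho^{-l}e^{\beta^2y^2}\qquad\text{for all }y\text{ and }l. \tag{12}$$

*Step 2: growth in the plane.* We claim that
$$\|V_l(s)\|\le M_\beta\,\rho^{-l}e^{2\beta|s|^2}\qquad(s\in\mathbb C). \tag{13}$$
Consider the first quadrant; the others are treated in the same way. Below the ray $y=\beta x$, (11) suffices.

The harmonic polynomial $p=\beta^2(y^2-x^2)+2\beta xy$ is at least $y^2/2$ on that ray and equals $\beta^2y^2$ on the imaginary axis. So the subharmonic function $\log\|V_l\|-p$ is at most $\log(M_\beta\rho^{-l})$ on both sides of the sector between them. It is bounded above by $O(|s|^2)$, and the sector has opening less than $\pi/2$. By the Phragmén–Lindelöf principle, the bound holds inside the sector. Since $p\le2\beta|s|^2$, this proves (13).

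For $j\ge1$, Cauchy's estimate on the circle $|s|^2=j/(4\beta)$ gives
$$\|B_{j,l}\|\le M_\beta\,\rho^{-l}(4e\beta)^{j/2}.$$
Given $\varepsilon>0$, we can therefore choose $\beta$ so that $\|B_{j,l}\|\le M_\beta2^{-j}$ whenever $l\le j/\varepsilon$.

*Step 3: $B$ does not depend on $W(\xi)$.* The terms with $j\ge r^2$ and $l\le j/\varepsilon$ have total squared norm exponentially small in $r^2$. Every other term with $j\ge r^2$ has $l>r^2/\varepsilon$. Each of its components then has degree at least $r^2/(2\varepsilon)$ in $H$ or in $J$. By (1) and Lemma 5,
$$\limsup_{r\to\infty}\ r\operatorname{tail}_{\mathbb R\xi}(B,r)\le2\sqrt{2\varepsilon}\,\operatorname{Per}_H(B).$$
Since $\varepsilon$ was arbitrary, $\operatorname{tail}_{\mathbb R\xi}(B,r)=o(1/r)$.

We have $1-\cos^j\theta\le\min(1,j\theta^2)$ for small $\theta$. So (9) and dominated convergence give
$$d_{\mathbb R\xi}(B,\theta)\le2\int_0^1\operatorname{tail}_{\mathbb R\xi}\big(B,\sqrt y/\theta\big)\,dy=o(\theta).$$
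By the triangle inequality and rotation invariance,
$$d_{\mathbb R\xi}(B,\pi/2)\le n\,d_{\mathbb R\xi}\big(B,\pi/(2n)\big)\to0.$$
Thus resampling $W(\xi)$ almost surely leaves $B$ unchanged, and $\xi\perp H_B$. ∎

## 5 Orthogonality and Probability

### 5.1 The Fundamental Theorem of Continuous Factored Spaces

**Theorem 3.** Let $F=(T,m,\lambda)$ be a continuous factored space, so that $\lambda(T)<\infty$. Let $X$ and $Y$ be regular variables; when $m=0$, they may be arbitrary. Then $X\perp^FY$ if and only if $X$ and $Y$ are independent in every distribution on $F$.

*Proof.* In every distribution on $F$, the noises $W$ and $N$ are independent. So are the restrictions of $W$ to orthogonal subspaces, and the restrictions of $N$ to disjoint regions. This proves the forward direction.

For the converse, it suffices to treat events $A\in\sigma(X)$ and $B\in\sigma(Y)$ of finite perimeter. Propositions 1 and 4 give $H_A\perp H_B$. Write $A=A(W_1,N)$ and $B=B(W_2,N)$, where $W_1=W|_{H_A}$ and $W_2=W|_{H_B}$.

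Let $c_g(w_1,w_2)$ be the covariance of $A(w_1,N)$ and $B(w_2,N)$ when $N$ has intensity $(1+g)\lambda$. Since $W_1$ and $W_2$ are independent under every drift,
$$0=P_{h,g}(A\cap B)-P_{h,g}(A)P_{h,g}(B)=\mathbb E\big[c_g(W_1,W_2)\,\mathcal E(h,0)\big]$$
for all $h$. Hence $c_g(W_1,W_2)=0$ almost surely.

The function $g\mapsto c_g(w_1,w_2)$ is continuous in $L^1(\lambda)$. Using a countable dense set of $g$, we conclude that for almost every $(w_1,w_2)$ the sections $A(w_1,\cdot)$ and $B(w_2,\cdot)$ are independent under all intensities. By Theorem 2, their pivotal regions meet in a null set.

Let $\alpha(t)$ be the probability that $t$ lies in the pivotal region of $A(W_1,\cdot)$, and define $\beta(t)$ likewise for $B$. Independence of $W_1$ and $W_2$ gives $\int\alpha\beta\,d\lambda=0$. Since $D_A=\{\alpha>0\}$ and $D_B=\{\beta>0\}$, we get $\lambda(C_A\cap C_B)=0$. ∎

### 5.2 Conditional Orthogonality

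In this subsection $m=0$, and $X,Y,Z$ are finite partitions into events. Garrabrant's chimera operation becomes
$$\chi_C(S,S')=(S\cap C)\cup(S'\setminus C).$$

**Definition 7 (conditional orthogonality).** Let $N$ and $N'$ be independent copies of the noise. We write $X\perp^FY\mid Z$ if each $z\in Z$ admits a region $C$ with the following property. Almost surely on $\{N\in z,\ N'\in z\}$, the chimera $\chi_C(N,N')$ lies in $z$, in the same part of $X$ as $N$, and in the same part of $Y$ as $N'$.

On a finite factored set, the same condition is equivalent to conditional independence in all product distributions. There one may take $C$ to be the history of $X|z$, the least set of factors satisfying the requirements on $z$ and $X$ (Garrabrant 2021, Theorem 3 and the proof of Lemma 3).

In continuous time the equivalence can fail.

**Example 1.** Let $n_1$ and $n_2$ count the points in disjoint regions $T_1$ and $T_2$ of positive measure. Let $z$ be the event
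$$(n_1,n_2)\in\{(1,0),(0,1),(2,1),(1,2)\},$$
and let $Z=\{z,z^c\}$. Let $X$ and $Y$ record the events $z\cap\{n_1>n_2\}$ and $z\cap\{n_1+n_2=3\}$.

If the counts have means $\alpha$ and $\beta$, the four probabilities are proportional to
$$\alpha,\qquad\beta,\qquad\alpha\cdot\frac{\alpha\beta}2,\qquad\beta\cdot\frac{\alpha\beta}2.$$
So $X$ and $Y$ are independent given $Z$ in every distribution.

However, no region $C$ works for $z$. If $C$ contains almost all of $T_1\cup T_2$, the definition would make $Y$ constant on $z$. If it contains almost none, it would make $X$ constant on $z$. In the remaining case, a single point outside $C$ and a single point inside $C$ have a chimera with counts $(0,0)$, which is not in $z$.

This example distinguishes one point from two nearby points. The equivalence holds for partitions that make no such distinction.

**Theorem 4.** Let $m=0$, and let $T$ be a compact metric space on which $\lambda$ has full support. Give the finite subsets of $T$ the Hausdorff metric, with $\emptyset$ isolated. Suppose that every part of $X$, $Y$, and $Z$ has a boundary of probability zero. Then $X\perp^FY\mid Z$ if and only if $X$ and $Y$ are independent given $Z$ in every distribution on $F$.

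*Proof.* Suppose that $X\perp^FY\mid Z$. In any distribution $P'$ on $F$, the pair $(\chi_C(N,N'),\chi_C(N',N))$ has the same law as $(N,N')$. Hence
$$P'(x\cap z)P'(y\cap z)\le P'(x\cap y\cap z)P'(z).$$
Both sides sum to $P'(z)^2$ over $x\in X$ and $y\in Y$, so equality holds.

Conversely, assume conditional independence in every distribution. Sample $t_1,t_2,\dots$ independently from $\lambda/\lambda(T)$, and put $\omega_n=\{t_1,\dots,t_n\}$. Almost surely, no subset of any $\omega_n$ lies on the boundary of a part.

Given $p_1,\dots,p_n\in(0,1)$, choose intensities that put mass $-\log(1-p_i)$ on shrinking balls about the $t_i$, and add a vanishing multiple of $\lambda$. Then $N$ converges in law to the random subset of $\omega_n$ that contains each $t_i$ independently with probability $p_i$. The conditional independence identities pass to the limit. By continuity, they hold in every product distribution on the finite factored set $2^{\omega_n}$.

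Fix $z\in Z$. Call $c\subseteq\omega_n$ *valid* if the requirements of Definition 7 hold for $\chi_c(S,S')$ whenever $S,S'\subseteq\omega_n$ lie in $z$. By the finite theorem, the history $c_n$ of $X|z$ in $2^{\omega_n}$ is valid.

For $n'\ge n$, the set $c_{n'}\cap\omega_n$ is valid for $\omega_n$, so it contains $c_n$. Thus the sets $c_n$ increase, and their union $c_\infty$ meets each $\omega_n$ in a valid set.

Given $t_1$, the event $t_1\in c_\infty$ is invariant under finite permutations of $t_2,t_3,\dots$. By the Hewitt–Savage zero–one law, it agrees almost surely with $t_1\in C$ for some region $C$. By symmetry, the same holds for every $t_i$. So $C\cap\omega_n$ is almost surely valid for every $n$. Since $N\cup N'$, conditioned on its size, is such a sample, $C$ satisfies Definition 7. ∎

For instance, a finite-state Markov chain on a bounded time interval can be driven by one Poisson clock for each transition $i\to j$. A ring moves the chain to $j$ if it is at $i$, and otherwise does nothing. Two consecutive rings of one clock act like one ring. So Theorem 4 applies to arbitrary functions of the states at finitely many fixed times.

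## 6 Inferring Time

### 6.1 From Independence to Time

Call two variables *stably independent* if they are independent in every distribution on $F$. For countably many regular variables, a single generic distribution reveals this relation.

**Corollary 1.** Fix a countable family of regular variables. For all $(h,g)$ in a dense $G_\delta$ subset of $\Theta$, two members of the family are independent under $P_{h,g}$ if and only if they are orthogonal.

*Proof.* For each non-orthogonal pair, Theorem 3 supplies events with $Q_{A\cap B}\ne Q_AQ_B$. By Proposition 1, the two sides differ on an open dense subset of $\Theta$. Apply Baire's theorem. ∎

**Corollary 2.** For regular $X$ and $Y$, we have $X\le^FY$ if and only if every regular variable that is stably independent of $Y$ is also stably independent of $X$.

*Proof.* The forward direction follows from Theorem 3. For the converse, take $Z=(W|_{H\ominus H_Y},\,N\setminus C_Y)$. This variable is regular, has history $(H\ominus H_Y,\,T\setminus C_Y)$, and is stably independent of $Y$. Theorem 3 then gives $X\perp^FZ$, which says that $X\le^FY$. ∎

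### 6.2 Examples

Garrabrant's first example infers that one bit is before another from a single independence. His argument uses the distributive law for sets, which fails for subspaces. The inference is nevertheless sound.

**Proposition 5.** Let $X$ and $Y$ take values $\pm1$, and let $V=XY$. Suppose that $X$ and $V$ are regular and stably independent, and that $V$ is not constant. Then $X<^FY$.

*Proof.* By Theorem 3, $Q_Y=Q_XQ_V$, and the two factors depend on orthogonal sets of coordinates.

Let $h\perp H_Y$. Then $\partial_hQ_X\cdot Q_V+Q_X\cdot\partial_hQ_V=0$. Fixing real coordinates at which $Q_V\ne0$ gives $\partial_hQ_X=cQ_X$ for a real constant $c$. Since $Q_X$ is bounded and not identically zero on $\Theta$, we must have $c=0$. Thus $H_X\subseteq H_Y$.

If $g$ is supported in $C_X\setminus C_Y$, then $\partial_gQ_Y=\partial_gQ_V=0$, so $\partial_gQ_X=0$. Thus $C_X\subseteq C_Y$.

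Symmetrically, $V\le^FY$. The history of $V$ is nontrivial and orthogonal to that of $X$, so $X<^FY$. ∎

**Example 2.** Let $T$ be a bounded open subset of Minkowski space, with $m=0$ and $\lambda$ the volume measure. For $p\in T$, let $X_p$ count the points of $N$ in the causal past of $p$. Its history is that past, intersected with $T$. So $X_p\le^FX_q$ exactly when $p$ is in the causal past of $q$. By Corollary 2, stable independence recovers the causal order on $T$.

**Example 3.** Let $T=[0,1]$, with $m$ Lebesgue measure and $\lambda=0$. Let
$$dX_t=b(X_t)\,dt+dW_t,\qquad X_0=0,$$
where $b$ is continuously differentiable with bounded derivative.

**Proposition 6.** In Example 3, every $X_t$ is regular. If $b$ is not affine, then $X_s<^FX_t$ exactly when $s<t$. If $b$ is affine, then $X_s$ and $X_t$ are incomparable whenever $0<s<t$.

*Proof.* The variable $X_t$ has bounded Malliavin gradient, given by
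$$\partial_hX_t=\int_0^th(s)\exp\Big(\int_s^tb'(X_r)\,dr\Big)ds.$$
If $b$ is affine with slope $a$, then $H_{X_t}$ is the line spanned by $e^{-as}1_{[0,t]}(s)$. These lines are distinct for distinct $t>0$.

Otherwise, $b'$ takes two values $a\ne c$. Let $h\perp H_{X_t}$, so that $\partial_hX_t=0$ almost surely. The law of $X$ has full support among continuous paths starting at $0$. Hence every such path $x$ satisfies
$$\int_0^th(s)\exp\Big(-\int_0^sb'(x_r)\,dr\Big)ds=0.$$
By bounded convergence, the identity also holds for step paths. Choose one on which $b'$ equals $a$ before time $\tau$ and $c$ afterward. Then
$$\int_0^\tau h(s)e^{-as}\,ds+e^{(c-a)\tau}\int_\tau^th(s)e^{-cs}\,ds=0\qquad(0<\tau<t).$$
Differentiating in $\tau$ gives $\int_\tau^th(s)e^{-cs}ds=0$. So $h=0$ on $[0,t]$, and $H_{X_t}=L^2[0,t]$. ∎

In this family, stable independence recovers the direction of time exactly when the dynamics are nonlinear. The linear Gaussian exception is familiar from other approaches to causal discovery (Hoyer et al. 2008; Peters et al. 2009).

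## 7 Future Work

### 7.1 Rough Events and Infinite Activity

Theorem 3 has two restrictions, and we do not know whether either is necessary.

The first is finite perimeter in the Brownian directions. It supplies oscillations at every large frequency, whereas a general measurable event might oscillate only on a sparse set of scales.

The second is finite jump intensity. For a process of infinite total intensity, the theorem still applies to variables whose jumps are drawn from a fixed region of finite intensity. It does not cover general functionals of, say, a stable process, because Section 3 expands probabilities about the empty configuration.

### 7.2 Conditioning

We have not characterized conditional independence in the presence of Brownian noise. For pure jump noise, Example 1 shows that arithmetic relations between factorials create conditional independences with no counterpart on finite factored sets. It would be useful to classify these, and to know whether they still satisfy the composition axiom.
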